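# On the Worst-Case Optimality of the Semidefinite Perspective Relaxation for Quadratic Programs with Indicators and Given Hessian Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a quadratic function, convex or not, of variables $x\in[0,1]^n$ that are switched on by binary indicators. For convex objectives, Dong and Linderoth showed that the semidefinite relaxation with perspective constraints dominates every diagonal splitting. We show that, in a worst-case sense, it dominates every polynomial-time method. Fix the linear costs and diagonal lower and upper bounds on the Hessian, up to replication of the variables. Consider any guarantee on the objective value per variable that depends only on these data. Unless P = NP, if a deterministic polynomial-time algorithm or bound attains the guarantee, then so does the relaxation followed by an explicit Gaussian thresholding step, to any accuracy. Without complexity assumptions, we show that the worst-case gap survives all lifted-concave inequalities on up to a small constant fraction of the indicators. It also survives every polynomial-size semidefinite relaxation of the convex hull, when padding with unused variables is allowed. The additive gap is at most $(\frac14-\frac1{2\pi})\,n(\lambda_{\max}-\lambda_{\min})$ for arbitrary linear costs, and the constant is sharp. These results concern problems without side constraints. With linear side constraints, we prove the gap bound and the hardness theorem relative to the convex hull bound.

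**Keywords:** Mixed integer quadratic programs, Semidefinite programming, Perspective reformulation, Hardness of approximation

## 1 Introduction

We ask how well any tractable method can bound or solve the quadratic program with indicators

$$\zeta:=\min\Big\{f(x,z):=\tfrac1n\big(x^TQx+c^Tx+d^Tz\big)\ \Big|\ 0\le x\le z,\ z\in\{0,1\}^n\Big\}.\tag{1}$$

The data are rational and $Q$ may be indefinite. The factor $1/n$ makes instances of different sizes comparable. This structure underlies sparse regression, portfolio selection and unit commitment.

Dong and Linderoth [4] approach (1) through the convex hull of

$$S_n:=\{(x,z,xx^T)\mid 0\le x\le z,\ z\in\{0,1\}^n\}.$$

They call a valid inequality *lifted-concave* if, in "$\le$" form, its matrix of coefficients for $X=xx^T$ is negative semidefinite. The simplest examples are the perspective cuts of [6]. Combining $X\succeq xx^T$ with the single-index constraints of [4, Theorem 2] gives

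$$\mathcal P_n:=\{(x,z,X)\mid X\succeq xx^T,\ \ 0\le X_{ii}\le x_i\le z_i\le1,\ \ X_{ii}z_i\ge x_i^2\ \ \forall i\}.$$

For $p=(x,z,X)$, write

$$\mathrm{val}(p):=\tfrac1n(Q\bullet X+c^Tx+d^Tz),\qquad \zeta_{SDP/PR}:=\min_{p\in\mathcal P_n}\mathrm{val}(p).\tag{2}$$

This is relaxation (9) of [4] with $X_{ii}\le x_i$ included. For $Q\succeq0$, it is at least as strong as every diagonal splitting [4, 21]. Much later work strengthens it, using rank-one terms [2], $2\times2$ terms [9], or the complete hull for two indices [1, 20]. We show that no polynomial-time strengthening improves its worst case on the following classes of instances, unless P = NP.

We regard an instance as coming with rational vectors $\ell<L$ such that

$$\mathbf{Diag}(\ell)\preceq Q\preceq\mathbf{Diag}(L).$$

Bounds on the extreme eigenvalues of $Q$ are one choice. The *type* of index $i$ is $(c_i,d_i,\ell_i,L_i)$. The *profile* of an instance is the distribution of the type of a uniformly random index. The guarantees we study may depend on the profile in any way. They may not depend on $n$ or on other features of $Q$, such as its sparsity pattern.

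The paper has six further sections. Section 2 assigns to each $p\in\mathcal P_n$ an explicit number $\psi(p)$ and gives a rounding procedure that achieves it. Section 3 contains the main result: for **every** instance and **every** rational $p$, beating $\psi(p)$ by a constant is NP-hard on instances with the same profile and optimal value at most $\mathrm{val}(p)$. Section 4 proves unconditional counterparts for valid inequalities and extended formulations. Section 5 determines the sharp additive gap. Section 6 treats side constraints and other separable structures, and Section 7 lists open questions.

## 2 Basic Properties and a Rounding Procedure

Let $F:=\{(0,0)\}\cup([0,1]\times\{1\})$ and set

$$M:=\mathbf{Diag}(L)-Q,\qquad \Delta_i:=L_i-\ell_i,\qquad \Delta:=\mathbf{Diag}(\Delta_i),\qquad T:=\textstyle\sum_i\Delta_i .$$

Then $0\preceq M\preceq\Delta$. Define

$$h_i(x,z):=L_ix^2+c_ix+d_iz,\qquad \varphi_i(t):=\min_{(x,z)\in F}\{h_i(x,z)-2tx\}.$$

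Each $\varphi_i$ is concave and 2-Lipschitz, and $nf(x,z)=\sum_ih_i(x_i,z_i)-x^TMx$.

Fix $p=(\bar x,\bar z,\bar X)\in\mathcal P_n$ and put

$$Y:=\bar X-\bar x\bar x^T,\quad w:=M\bar x,\quad \tau_i:=\sqrt{(MYM)_{ii}},\quad a_0:=\bar x^TM\bar x,\quad a_1:=M\bullet Y.$$

From $0\preceq\Delta^{-1/2}M\Delta^{-1/2}\preceq I$ we get $M\Delta^{-1}M\preceq M$. Hence

$$\sum_i w_i^2/\Delta_i\le a_0,\qquad \sum_i\tau_i^2/\Delta_i\le a_1.\tag{3}$$

The Cauchy–Schwarz inequality for the form $Y$ and the definition of $a_1$ give

$$(MY)_{ii}^2\le\tau_i^2\,Y_{ii},\qquad \sum_i(MY)_{ii}=a_1.\tag{4}$$

The next lemma realizes these quantities one index at a time.

**Lemma 1.** *If $p$ is rational, there are rational-valued random variables $\xi_i,\chi_i,\eta_i$ on a finite set $\Omega$ with the uniform distribution such that $(\xi_i,\chi_i)\in F$ and*

$$\mathbb E(\xi_i,\chi_i,\xi_i^2)=(\bar x_i,\bar z_i,\bar X_{ii}),\qquad \mathbb E\eta_i=0,\qquad \mathbb E\eta_i^2=\tau_i^2,\qquad \mathbb E\,\eta_i\xi_i=(MY)_{ii}.$$

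*Proof.* If $\bar x_i>0$, let $u_i=\bar X_{ii}/\bar x_i\le1$ and $q_i=\bar x_i^2/\bar X_{ii}\le\bar z_i$. Otherwise let $u_i=q_i=0$. Let $(\xi_i,\chi_i)$ equal $(u_i,1)$, $(0,1)$ and $(0,0)$ with probabilities $q_i$, $\bar z_i-q_i$ and $1-\bar z_i$.

Put $t=(MY)_{ii}/Y_{ii}$, or $t=0$ if $Y_{ii}=0$. By (4), the rational number $\nu=\tau_i^2-t^2Y_{ii}$ is nonnegative. Take a positive integer $k$ with $k^2\ge\nu$. Let $\eta'$ be an independent variable equal to each of $\pm k$ with probability $\nu/(2k^2)$, and to $0$ otherwise. Then $\eta_i=t(\xi_i-\bar x_i)+\eta'$ has the required moments. All probabilities are rational, so one finite uniform space carries all the variables. ∎

In this notation,

$$n\,\mathrm{val}(p)=\sum_i\mathbb Eh_i(\xi_i,\chi_i)-a_0-a_1.\tag{5}$$

Let $g$ be a standard normal variable. The *rounding bound* of $p$ is

$$\psi(p):=\frac1n\min_{\alpha,\sigma\in\mathbb R}\Psi(\alpha,\sigma),\qquad \Psi(\alpha,\sigma):=a_0\alpha^2+a_1\sigma^2+\sum_i\mathbb E\,\varphi_i(\alpha w_i+\sigma\tau_ig).\tag{6}$$

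It is achieved by the following procedure.

1. Draw $G\sim N(0,Y)$.
2. For each $(\alpha,\sigma)$ in a grid, set $y=\alpha\bar x+\sigma G$. For every $i$, choose $(x_i,z_i)\in F$ minimizing $h_i(x_i,z_i)-2(My)_ix_i$.
3. Return the best point found.

When $L>0$, Step 2 is one scaled gradient step from $y$, followed by clipping and hard thresholding.

**Theorem 1.** *For every $p\in\mathcal P_n$, $\zeta\le\psi(p)$. For $0<\varepsilon\le1$, a grid of $O(1/\varepsilon)$ points yields a feasible solution of expected value at most $\psi(p)+\varepsilon T/n$.*

*Proof.* Since $M\succeq0$, we have $-x^TMx\le y^TMy-2(My)^Tx$. The point of Step 2 therefore satisfies

$$nf(x,z)\le y^TMy+\sum_i\varphi_i((My)_i).\tag{7}$$

Here $\mathbb E\,y^TMy=a_0\alpha^2+a_1\sigma^2$ and $(My)_i\sim N(\alpha w_i,\sigma^2\tau_i^2)$. So the right side has expectation $\Psi(\alpha,\sigma)$, and $\zeta\le\psi(p)$.

To choose the grid, let $\theta=(\alpha\sqrt{a_0},\sigma\sqrt{a_1})$. If $a_0$ or $a_1$ vanishes, (3) shows that the corresponding parameter can be dropped. By (3) and Cauchy–Schwarz, $\Psi=|\theta|^2+\Phi(\theta)$, where $\Phi$ is concave and $2\sqrt T$-Lipschitz. Thus a minimizer $\theta^*$ exists, and minimality forces every supergradient of $\Phi$ at $\theta^*$ to equal $-2\theta^*$. It follows that $|\theta^*|\le\sqrt T$ and $\Psi(\theta)\le\Psi(\theta^*)+|\theta-\theta^*|^2$. A $\sqrt{\varepsilon T}$-net of the disc of radius $\sqrt T$ suffices. ∎

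The right side of (7) is locally Lipschitz in $y$, so finite precision is enough. Gaussian sampling followed by a coordinatewise map or local improvement is a standard idea [5, 13, 16]. O'Donnell and Wu [14] proved that a scheme of this kind is optimal for Max-Cut. Here we threshold $My$, which makes the bound depend only on one-dimensional marginals.

## 3 Hardness of Improving the Rounding Bound

Fix an instance $I$, a rational $p\in\mathcal P_n$, and the variables of Lemma 1, viewed as maps $\xi,\chi,\eta:\Omega\to\mathbb R^n$. We turn any rational linear subspace into an instance with the profile of $I$.

Let $V$ be a finite set and $R$ a positive integer. For $\beta=(\beta_v)_{v\in V}\in(\mathbb R^R)^V$, let $\|\beta\|^2:=\mathbb E_v|\beta_v|_2^2$, with $v$ uniform in $V$. A *labeling* $\lambda:V\to[R]$ has the vector $e^\lambda$ whose block $v$ is the unit vector $e_{\lambda(v)}$. A subspace $H\subseteq(\mathbb R^R)^V$ is *$\delta$-spread* if

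$$\mathbb E_v|\beta_v|_\infty\le\delta\|\beta\|\qquad\forall\beta\in H.$$

Given a rational subspace $H$, let $W=V\times\Omega^R$ and $N=n|W|$. The instance $I_H$ has one index $(i,v,\omega)$, of the same type as $i$, for each $i\in[n]$ and $(v,\omega)\in W$. We view $x\in\mathbb R^N$ as a map $W\to\mathbb R^n$ and put $\langle x,x'\rangle:=\mathbb E_{v,\omega}\,x(v,\omega)^Tx'(v,\omega)$. Diagonal $n\times n$ matrices act on such maps pointwise.

For $\alpha\in\mathbb R$ and $\beta\in H$, let

$$J_{\alpha,\beta}(v,\omega):=\alpha w+\sum_{r=1}^R\beta_{v,r}\,\eta(\omega_r),\qquad E(\alpha,\beta):=a_0\alpha^2+a_1\|\beta\|^2.$$

The Hessian of $I_H$ is $Q'=\mathbf{Diag}(L)-M'$, where the symmetric matrix $M'$ is defined by

$$\langle x,M'x\rangle:=\max_{\alpha\in\mathbb R,\ \beta\in H}\big\{2\langle J_{\alpha,\beta},x\rangle-E(\alpha,\beta)\big\}.\tag{8}$$

The objective $f'$ of $I_H$ then satisfies

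$$nf'(x,z)=\mathbb E_{v,\omega}\sum_ih_i\big(x_i(v,\omega),z_i(v,\omega)\big)-\langle x,M'x\rangle.\tag{9}$$

**Proposition 1.** *$I_H$ is an instance with the profile of $I$. For fixed $I$, $p$ and $R$, it is computable in polynomial time from a basis of $H$.*

*Proof.* The vectors $\eta(\omega_r)$ are independent and centered. By (3), $J=J_{\alpha,\beta}$ satisfies

$$\langle J,\Delta^{-1}J\rangle=\alpha^2\sum_iw_i^2/\Delta_i+\|\beta\|^2\sum_i\tau_i^2/\Delta_i\le E(\alpha,\beta).$$

The maximand in (8) is thus at most $2\langle J,x\rangle-\langle J,\Delta^{-1}J\rangle\le\langle x,\Delta x\rangle$. The maximum is therefore finite. It is a quadratic form in $x$, found by solving a rational linear system. Finally, $0\preceq M'\preceq\Delta$, which says that $\mathbf{Diag}(\ell)\preceq Q'\preceq\mathbf{Diag}(L)$. ∎

A labeling gives the feasible point $x^\lambda(v,\omega):=\xi(\omega_{\lambda(v)})$, $z^\lambda(v,\omega):=\chi(\omega_{\lambda(v)})$.

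**Proposition 2.** *For every labeling $\lambda$,*

$$f'(x^\lambda,z^\lambda)=\mathrm{val}(p)+\frac{a_1}{n}\,\mathrm{dist}(e^\lambda,H)^2.$$

*Proof.* Lemma 1 and (4) give $\langle J_{\alpha,\beta},x^\lambda\rangle=\alpha a_0+a_1\mathbb E_v\beta_{v,\lambda(v)}$. Since $\|e^\lambda\|=1$, the maximand in (8) equals

$$a_0+a_1-a_0(\alpha-1)^2-a_1\|\beta-e^\lambda\|^2.$$

Maximize, substitute in (9), and use (5). ∎

**Proposition 3.** *There is a constant $K$, depending only on $I$ and $p$, such that $\zeta(I_H)\ge\psi(p)-K\delta^{1/3}$ whenever $H$ is $\delta$-spread.*

*Proof.* We first record a central limit estimate. For all $t\in\mathbb R$ and $u\in\mathbb R^R$,

$$\Big|\mathbb E\,\varphi_i\Big(t+\sum_ru_r\eta_i(\omega_r)\Big)-\mathbb E\,\varphi_i(t+|u|_2\tau_ig)\Big|\le K_0|u|_3,\tag{10}$$

where $K_0$ depends only on $\eta$. This is Lindeberg's argument. Convolving $\varphi_i$ with $N(0,s^2)$ changes it uniformly by $O(s)$ and makes its third derivative $O(s^{-2})$. Replace the variables $\eta_i(\omega_r)$, one at a time, by independent $N(0,\tau_i^2)$ variables. The first two moments agree, so Taylor's theorem bounds the total change by $O(s^{-2}|u|_3^3)$. Taking $s=|u|_3$ proves (10).

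Now let $(x,z)$ be feasible for $I_H$, and let $(\alpha,\beta)$ attain (8). Optimality under scaling of $(\alpha,\beta)$ gives

$$E(\alpha,\beta)=\langle x,M'x\rangle\le\langle x,\Delta x\rangle\le T.$$

By (9), the definition of $\varphi_i$, and (10),

$$\begin{aligned}nf'(x,z)&\ge\mathbb E_v\Big[a_0\alpha^2+a_1|\beta_v|_2^2+\sum_i\mathbb E_\omega\,\varphi_i\Big(\alpha w_i+\sum_r\beta_{v,r}\eta_i(\omega_r)\Big)\Big]\\&\ge\mathbb E_v\Psi(\alpha,|\beta_v|_2)-nK_0\,\mathbb E_v|\beta_v|_3.\end{aligned}$$

The first term is at least $n\psi(p)$. If $a_1=0$, then $\eta=0$ and we may take $\beta=0$. Otherwise, Hölder's inequality gives

$$\mathbb E_v|\beta_v|_3\le(\mathbb E_v|\beta_v|_\infty)^{1/3}(\mathbb E_v|\beta_v|_2)^{2/3}\le\delta^{1/3}\|\beta\|\le\delta^{1/3}\sqrt{T/a_1}.\qquad∎$$

The last ingredient is implicit in the work of Guruswami, Raghavendra, Saket and Wu [8] and of Briët, Regev and Saket [3].

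**Lemma 2.** *For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish rational subspaces $H\subseteq(\mathbb R^R)^V$ that contain some $e^\lambda$ from those that are $\delta$-spread.*

*Proof.* See the appendix, which follows [3]. ∎

**Theorem 2.** *Let $I$ be any instance, $p\in\mathcal P_n$ any rational point, and $\varepsilon>0$. There is a polynomial-time reduction from SAT to instances $I'$ with the profile of $I$ such that*

- *satisfiable formulas give $\zeta(I')\le\mathrm{val}(p)$;*
- *unsatisfiable formulas give $\zeta(I')\ge\psi(p)-\varepsilon\ge\zeta(I)-\varepsilon$.*

*Proof.* Choose $\delta$ with $K\delta^{1/3}\le\varepsilon$, and compose Lemma 2 with the map $H\mapsto I_H$. Apply Propositions 1–3 and Theorem 1. ∎

Thus every gap of (2), and every gap between $\mathrm{val}(p)$ and $\psi(p)$, is an NP-hard gap. Optimality follows.

**Theorem 3.** *Assume P ≠ NP. Fix a profile and a nondecreasing, right-continuous function $\Gamma:\mathbb R\to\mathbb R$. Suppose there is a deterministic polynomial-time algorithm of one of the following kinds for instances with this profile:*

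*(a) it always returns a feasible point of value at most $\Gamma(\zeta)$;*

*(b) it always returns a rational bound $\underline\zeta$ with $\underline\zeta\le\zeta\le\Gamma(\underline\zeta)$.*

*Then $\psi(p)\le\Gamma(\mathrm{val}(p))$ for every instance with this profile and every rational $p\in\mathcal P_n$. In particular,*

$$\zeta_{SDP/PR}\le\zeta\le\Gamma(\zeta_{SDP/PR}),$$

*and rounding a rational $\varepsilon$-optimal solution of (2) gives expected value at most $\Gamma(\zeta+\varepsilon)+\varepsilon T/n$.*

*Proof.* Suppose $\Gamma(\mathrm{val}(p))<t<\psi(p)$ for some rational $t$. Apply Theorem 2 with an error smaller than $\psi(p)-t$.

An algorithm of kind (a) returns a value below $t$ exactly when the formula is satisfiable. An algorithm of kind (b) returns $\underline\zeta\le\mathrm{val}(p)$ for satisfiable formulas. For unsatisfiable ones, $\Gamma(\underline\zeta)>t$ forces $\underline\zeta>\mathrm{val}(p)$. Either algorithm decides SAT, a contradiction.

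The convex set $\mathcal P_n$ contains $S_n$, so it is full-dimensional [4, Proposition 1] and its rational points are dense. The remaining claims follow from Theorem 1 and right-continuity. ∎

We add two remarks. First, Theorem 3 also covers approximation ratios for $\ell_0$-penalized least squares over the box. Suppose $\ell\ge0$ and $x^TQx+c^Tx\ge-n\kappa$ on $\mathbb R^n$. Split $x\in\mathbb R^N$ into its mean $m\in\mathbb R^n$ and a centered part $x^\circ$. The maximizations over $\alpha$ and $\beta$ in (8) separate, and give $\langle x,M'x\rangle\le m^TMm+\langle x^\circ,\Delta x^\circ\rangle$. Hence $\langle x,Q'x\rangle\ge m^TQm$, and $I_H$ has the same property with the same $\kappa$. Theorem 3 therefore holds within this subclass, where $\Gamma(t)=\rho(t+\kappa)-\kappa$ expresses a ratio $\rho$.

Second, the model for Theorem 2 is Raghavendra's conversion of semidefinite gaps into Unique Games hardness for constraint satisfaction [17], and its version for the Grothendieck problem [18]. Those results concern other relaxations and instance classes. We do not use the Unique Games Conjecture, for which a proof was recently announced [15]. Combining a subspace with a central limit theorem is the method of [3, 8], where it gives tight constants for particular homogeneous norm problems. The new element is the pair (6) and (8), which matches an algorithm to a reduction at every point of the relaxation, with arbitrary linear terms and mixtures of types. For cardinality-constrained least squares, a different barrier involving the condition number was proved in [12] under a Small-Set Expansion hypothesis.

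## 4 Unconditional Limits on Valid Inequalities

Dong and Linderoth [4, Section 5] propose separating lifted-concave inequalities that involve a fixed number of indicators. We show that the worst case persists even with linearly many.

We also consider arbitrary relaxations $\mathcal K_N\supseteq S_N$. Such a relaxation has *size* $s$ if it is an affine image of an affine slice of the $s\times s$ semidefinite cone. It gives a bound for any instance with at most $N$ indices. One *places* these indices among the $N$ available ones and minimizes the instance's linearized objective, with zero coefficients elsewhere.

**Theorem 4.** *Let $I$ be an instance, $p\in\mathcal P_n$ a rational point with $\mathrm{val}(p)<\psi(p)$, and $\varepsilon>0$.*

*(a) There are $\gamma>0$ and instances $I'$ with the profile of $I$ and arbitrarily large dimension $N$ such that $\zeta(I')\ge\psi(p)-\varepsilon$ and the following holds. Some $p'\in\mathcal P_N$ of value at most $\mathrm{val}(p)$ satisfies every valid inequality involving at most $\gamma N$ indices, and every lifted-concave inequality involving at most $\gamma N$ indicators.*

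*(b) For any relaxations $\mathcal K_N\supseteq S_N$ of size $N^{O(1)}$, some instance $I'$ with the profile of $I$ has $\zeta(I')\ge\psi(p)-\varepsilon$, while some placement of $I'$ in some $\mathcal K_N$ gives a bound of at most $\mathrm{val}(p)+\varepsilon$.*

A *pseudo-expectation of degree $D$* is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $D$ on $\{\pm1\}^m$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}u^2\ge0$ whenever $\deg u\le D/2$. It is nonnegative on every nonnegative function of at most $D/2$ bits, since such a function is the square of a function of those bits. The next lemma replaces Lemma 2.

**Lemma 3.** *For every $\delta>0$ there are $R$, $C$ and $\gamma_0>0$ such that the following exist for all large $m$:*

- *a rational $\delta$-spread subspace $H\subseteq(\mathbb R^R)^V$ with $|V|=Cm$;*
- *labelings $\lambda_y$, for $y\in\{\pm1\}^m$, such that each $\lambda_y(v)$ is a function of $R-1$ bits of $y$;*
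- *a pseudo-expectation of degree $D\ge\gamma_0m$ with $\tilde{\mathbb E}\,\mathrm{dist}(e^{\lambda_y},H)^2\le0$.*

*Proof.* See the appendix. ∎

*Proof of Theorem 4.* We may assume $\mathrm{val}(p)+\varepsilon\le\psi(p)-\varepsilon$. Apply Lemma 3 with $K\delta^{1/3}\le\varepsilon$, and let $I'=I_H$. Then $N=\Theta(m)$, and $\zeta(I')\ge\psi(p)-\varepsilon$ by Proposition 3. Let $p(y)\in S_N$ be the point given by $\lambda_y$, and put $p'=\tilde{\mathbb E}\,p(y)$. By Proposition 2, $p'$ has value at most $\mathrm{val}(p)$.

(a) Let $k=\lfloor D/(2R)\rfloor-2$, which is $\Omega(N)$. The slack of $p(y)$ in a valid inequality on $k$ indices is a nonnegative function of at most $Rk$ bits. So $p'$ satisfies the inequality.

Next take a lifted-concave inequality with coefficient matrix $\hat B\preceq0$, whose indicators form a set $Z$ with $|Z|\le k$. These indicators are determined by at most $Rk$ bits. For an assignment $s$ to these bits, let $\mathbf 1_s$ be its characteristic function. If $\tilde{\mathbb E}\mathbf 1_s=0$, then $\tilde{\mathbb E}[\mathbf 1_s\,p(y)]=0$ by Cauchy–Schwarz. Hence $p'$ is a convex combination of the points

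$$(x,z,X)=\tilde{\mathbb E}[\mathbf 1_s\,p(y)]\big/\tilde{\mathbb E}\mathbf 1_s.$$

We have $\tilde{\mathbb E}[\mathbf 1_su^2]\ge0$ whenever $\deg u\le2R$. So each of these points satisfies $X\succeq xx^T$ and $0\le x\le z\le1$, and $z$ is binary on $Z$. Setting the other indicators to one shows that the inequality holds with $xx^T$ in place of $X$. Since $\hat B\bullet X\le x^T\hat Bx$, it holds at $(x,z,X)$, and hence at $p'$. The two families include all constraints of $\mathcal P_N$, so $p'\in\mathcal P_N$.

(b) We use two known results. If a set has size $s$, then any matrix of slacks of its points in its valid inequalities has positive semidefinite rank at most $s+1$ [7]. If $u\ge0$ on $\{\pm1\}^m$ has sum-of-squares degree $d+2$, then the matrix $(u(y_A))$, indexed by the $m$-subsets $A\subseteq[m']$ and by $y\in\{\pm1\}^{m'}$, has positive semidefinite rank $\Omega((m'/\log m')^{d/4})$ as $m'\to\infty$ [11, Theorem 1.8].

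Let $u(y)=f'(x^{\lambda_y},z^{\lambda_y})-\mathrm{val}(p)-\varepsilon$. Then $u\ge0$ and $\tilde{\mathbb E}u<0$, so $u$ has sum-of-squares degree greater than $D$.

Consider the $N'=N(m')^{R-1}$ indices $(i,v,\omega,s)$ with $s\in[m']^{R-1}$. Each $y\in\{\pm1\}^{m'}$ defines a point $\hat p(y)\in S_{N'}$. Its variables at $(i,v,\omega,s)$ are computed like those at $(i,v,\omega)$, with $v$ reading the bits in positions $s$. Each $A$ defines a placement of $I'$, which sends $(i,v,\omega)$ to $(i,v,\omega,s)$, where $s$ lists the positions that $v$ reads in $y_A$.

Suppose every placement gives a bound above $\mathrm{val}(p)+\varepsilon$. Then each $A$ gives a valid inequality for $\mathcal K_{N'}$ whose slack at $\hat p(y)$ is $u(y_A)$. So $\mathcal K_{N'}$ has size $\Omega((m'/\log m')^{(D-2)/4})$. By assumption, its size is $(m')^{O(R)}$, with an exponent independent of $m$. Fixing a large $m$ and letting $m'\to\infty$ gives a contradiction. ∎

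## 5 The Sharp Additive Gap

By Theorems 1–4, finding the best guarantee of a given form amounts to analyzing (6). We carry this out for additive guarantees.

**Theorem 5.** *For every instance and every rational $p\in\mathcal P_n$,*

$$\psi(p)\le\mathrm{val}(p)+\Big(\frac14-\frac1{2\pi}\Big)\frac Tn.$$

*Consequently $\zeta-\zeta_{SDP/PR}\le(\frac14-\frac1{2\pi})\big(\lambda_{\max}(Q)-\lambda_{\min}(Q)\big)$ for all $c$ and $d$.*

*Proof.* Let $\sigma=\sqrt{2/\pi}$, and let $\phi$ be the standard normal density. We claim that if $q=\Pr(g>t)$, then

$$\sqrt{q(1-q)}-\sigma\phi(t)\le(1-\sigma^2)/2.\tag{11}$$

By symmetry we may take $t\ge0$, and equality holds at $t=0$. Put $P=\Pr(|g|\le t)$ and $\Lambda=P/\sqrt{1-P^2}$. The left side of (11) has derivative $\phi(t)(\sigma t-\Lambda)$. A square contains its inscribed disc, so $1-P^2\le e^{-t^2/2}$. Therefore $\Lambda'=\sigma e^{-t^2/2}(1-P^2)^{-3/2}\ge\sigma$. Thus $\Lambda\ge\sigma t$, which proves (11).

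Take $u_i,q_i$ from the proof of Lemma 1, so that $Y_{ii}=u_i^2q_i(1-q_i)$. Choose $t_i\in[-\infty,\infty]$ with $\Pr(g>t_i)=q_i$. Couple $(\xi_i,\chi_i)$ with $g$ so that $\xi_i=u_i\mathbf 1_{g>t_i}$. Then

$$\mathbb E\varphi_i(w_i+\sigma\tau_ig)\le\mathbb Eh_i(\xi_i,\chi_i)-2w_i\bar x_i-2\sigma\tau_iu_i\phi(t_i).$$

Summing and using (5) gives

$$\Psi(1,\sigma)-n\,\mathrm{val}(p)\le2a_1-(1-\sigma^2)a_1-2\sigma\sum_i\tau_iu_i\phi(t_i).$$

Bound the first $a_1$ from above by (4), and the second from below by (3). By (11) and $u_i\le1$, the right side is at most

$$\sum_i\Big[2\tau_iu_i\big(\sqrt{q_i(1-q_i)}-\sigma\phi(t_i)\big)-(1-\sigma^2)\frac{\tau_i^2}{\Delta_i}\Big]\le(1-\sigma^2)\sum_i\Big(\tau_i-\frac{\tau_i^2}{\Delta_i}\Big)\le\frac{1-\sigma^2}{4}\,T.$$

For the last claim, let $p$ approach an optimal solution of (2), and let $\ell_i,L_i$ approach the extreme eigenvalues. ∎

*Example 1 (Sharpness for every spectral interval).* Take rational numbers $\ell_0<L_0$, and let $\Delta_0=L_0-\ell_0$. Let $n=2$, $\ell_i=\ell_0$, $L_i=L_0$, $d_i=|L_0|$ and $c_i=-L_0-|L_0|$. Set

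$$M=\frac{\Delta_0}{2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\bar x=\bar z=\begin{pmatrix}1/2\\1/2\end{pmatrix},\qquad\bar X=\frac12I.$$

Here $h_i(x,1)=(1-x)(|L_0|-L_0x)\ge0$, so $\varphi_i(t)=-2\max(t,0)$. Also $w=0$ and $a_1=\tau_i=\Delta_0/2$. Hence

$$\mathrm{val}(p)=-\frac{\Delta_0}4,\qquad\psi(p)=\frac{\Delta_0}{4}\min_\sigma\big(\sigma^2-2|\sigma|\sqrt{2/\pi}\big)=-\frac{\Delta_0}{2\pi}.$$

By Theorem 4(a), the constant $\frac14-\frac1{2\pi}\approx0.0908$ is sharp for (2). By Theorem 2, achieving a smaller constant is NP-hard. Both statements hold for convex, indefinite and concave spectral intervals.

For homogeneous forms over $\{\pm1\}^n$, an estimate like Theorem 5 is due to Nesterov [13]. The point here is that $c$ and $d$ do not enter the bound. On Example 1, our reduction specializes to the little Grothendieck hardness result of [3].

## 6 Side Constraints and Other Separable Structures

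Add rational constraints $Ax+Bz\le b$ to (1). The best bound obtainable from valid inequalities for $S_n$ is then

$$\zeta_{conv}:=\min\{\mathrm{val}(x,z,X)\mid(x,z,X)\in\mathbf{conv}(S_n),\ Ax+Bz\le b\}.$$

For rational $\mu\ge0$, let $\psi_\mu$ be the rounding bound for the costs $c+A^T\mu$ and $d+B^T\mu$. Define $\psi^*(p):=\sup_\mu\{\psi_\mu(p)-\mu^Tb/n\}$.

**Proposition 4.** *Let $p\in\mathcal P_n$ be rational and satisfy the side constraints. Then*

$$\zeta_{conv}\le\psi^*(p)\le\mathrm{val}(p)+\Big(\frac14-\frac1{2\pi}\Big)\frac Tn.$$

*Give $I_H$ side constraints by copying the columns of $A$ and $B$ with their variables and multiplying $b$ by $|W|$. For each $\varepsilon>0$, SAT reduces to such instances so that satisfiable formulas give $\zeta\le\mathrm{val}(p)$ and unsatisfiable ones give $\zeta_{conv}\ge\psi^*(p)-\varepsilon$.*

*Proof.* Since $\mathbf{conv}(S_n)$ is compact, $\zeta_{conv}$ equals its Lagrangian dual. Applying Theorems 1 and 5 for each $\mu$ gives the two inequalities.

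The point $(x^\lambda,z^\lambda)$ has mean $(\bar x,\bar z)$, so it satisfies the copied constraints. This settles the satisfiable case. For the other case, note that $Q'$ does not depend on $c$ or $d$. Fix $\mu$ within $\varepsilon/2$ of the supremum. Apply Proposition 3 to the modified costs with error $\varepsilon/2$, and then use weak duality. ∎

Our argument uses little about the set $F$. Fix $k$, and let each block $x_i$ range over a finite set $F_i\subset\mathbb Q^k$ with an arbitrary rational cost function. Assume $\mathbf{Diag}(\ell_iI_k)\preceq Q\preceq\mathbf{Diag}(L_iI_k)$, and include $F_i$ and its cost function in the type. The relaxation chooses a distribution on each $F_i$ and pays its expected cost. It requires $\bar X\succeq\bar x\bar x^T$, where $\bar x_i$ and the block $\bar X_{ii}$ are the moments of the $i$th distribution. Let $h_i(x)$ be the cost plus $L_i|x|^2$, and let $\varphi_i(t)=\min_{x\in F_i}\{h_i(x)-2t^Tx\}$.

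**Proposition 5.** *Theorems 1 and 2 hold in this setting, with $\tau_ig$ in (6) replaced by an $N(0,(MYM)_{ii})$ vector and with $T=\sum_i\Delta_i\max_{x\in F_i}|x|^2$.*

*Proof.* Inequalities (3) hold with $|w_i|^2$ and $\mathrm{tr}\,(MYM)_{ii}$, and $\sum_i\mathrm{tr}\,(MY)_{ii}=a_1$. In Lemma 1, draw $\xi_i$ from the given distribution and put

$$\eta_i=(MY)_{ii}Y_{ii}^{+}(\xi_i-\bar x_i)+\eta',$$

where $Y_{ii}^+$ is the pseudoinverse. The independent centered noise $\eta'$ must have covariance $(MYM)_{ii}-(MY)_{ii}Y_{ii}^+(MY)_{ii}^T$. This matrix is a Schur complement in the covariance matrix of $((MG)_i,G_i)$, so it is rational and positive semidefinite. Write it as $\sum_j\nu_ju_ju_j^T$ with rational $u_j$ and rational $\nu_j\ge0$. Then use one independent three-valued variable of variance $\nu_j$ along each $u_j$.

The functions $\varphi_i$ are concave and Lipschitz, and the proof of (10) works in $\mathbb R^k$. The remaining steps use only these facts. ∎

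This covers, for example, bounded integer least squares and box-constrained integer quadratic programming.

## 7 Discussion and Future Work

Stronger inequalities can still help greatly on individual instances. Our results show that a better dimension-free guarantee in polynomial time must use information beyond the profile, unless P = NP. Three questions remain. First, our reduction does not preserve the diagonal or the sparsity pattern of $Q$. Which relaxation is optimal when these are also prescribed? Second, Proposition 4 compares with $\zeta_{conv}$. Is there an optimal rounding procedure that keeps a cardinality constraint exactly? Finally, can the padding in Theorem 4(b) be removed, and can its size bound be made exponential?

## Appendix

**Proof of Lemma 2.** We use Smooth Label Cover, from [8], as stated in [3, Theorem 2.1]. An instance is a regular graph on $V$ with maps $\pi_{ev},\pi_{ev'}:[R]\to[R']$ for each edge $e=vv'$. A labeling satisfies $e$ if $\pi_{ev}(\lambda(v))=\pi_{ev'}(\lambda(v'))$. For all $s,\gamma>0$, there are $R,R'$, and a number $t$ depending only on $s$, for which the following holds. It is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a fraction $s$ of the edges, even when:

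- every fiber of every $\pi_{ev}$ has at most $t$ elements;
- for each $v$ and $r\ne r'$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{ev}(r)=\pi_{ev}(r')$;
- any fraction $\theta$ of the vertices induces at least a fraction $\theta^2/2$ of the edges.

Assume $\delta\le1$. Take $s=2^{-28}\delta^{12}$, then $k=2^{12}t^2/\delta^4$, and then $\gamma=\delta^4/(256k^2)$. Define $H$ by the equations

$$\sum_{r\in\pi_{ev}^{-1}(j)}\beta_{v,r}=\sum_{r\in\pi_{ev'}^{-1}(j)}\beta_{v',r}\qquad\forall e=vv',\ j\in[R'].$$

If $\lambda$ satisfies all edges, then $e^\lambda\in H$.

Suppose $H$ is not $\delta$-spread, and take $\beta\in H$ with $\|\beta\|=1$ and $\mathbb E_v|\beta_v|_\infty>\delta$. Let

$$V_0=\{v:|\beta_v|_\infty\ge\delta/4,\ |\beta_v|_2\le4/\delta\}.$$

The vertices violating the first condition contribute at most $\delta/4$ to $\mathbb E_v|\beta_v|_\infty$, and so do those violating the second. Hence $|V_0|\ge\delta^2|V|/8$, and $V_0$ induces at least a fraction $\delta^4/128$ of the edges.

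For $v\in V_0$, let $A_v=\{r:|\beta_{v,r}|\ge\delta/8\}$ and $A'_v=\{r:|\beta_{v,r}|\ge\delta/(16t)\}$. Then $|A_v|\le2^{10}/\delta^4$ and $|A'_v|\le k$. Discard every induced edge $e$ with an endpoint $v$ for which $\pi_{ev}$ is not injective on $A'_v$. This removes at most a fraction $\gamma k^2=\delta^4/256$ of all edges.

Let $e=vv'$ be a remaining edge. Choose $r$ with $|\beta_{v,r}|\ge\delta/4$, and consider the equation for $j=\pi_{ev}(r)$. Its left side has absolute value at least $\delta/4-\delta/16$. On the right, the labels outside $A'_{v'}$ contribute at most $\delta/16$, and at most one label lies in $A'_{v'}$. That label must therefore exist and belong to $A_{v'}$.

Label each $v\in V_0$ independently and uniformly from $A_v$. Each remaining edge is satisfied with probability at least $2^{-20}\delta^8$. So some labeling satisfies at least a fraction $s$ of all edges. ∎

**Proof of Lemma 3.** Let $R\ge4$ be a power of two with $(1+\sqrt{2\ln(2R)})/\sqrt R\le\delta/4$, and let $C=\lceil16/\delta^2\rceil$. Let $U$ be the Sylvester–Hadamard matrix of order $R$, whose first column consists of ones.

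For each of $Cm$ constraints $v\in V$, choose $R-1$ random distinct positions in $[m]$ and independent random signs. Let $y^v$ be the resulting signed subvector of $y$. Constraint $v$ requires $(1,y^v)$ to be a row of $U$. Let $\lambda_y(v)$ be the number of that row, or $1$ if there is none. Define

$$\beta_v(y_0,y)=\frac1R\,U\begin{pmatrix}y_0\\y^v\end{pmatrix},\qquad H=\{\beta(y_0,y):(y_0,y)\in\mathbb R^{1+m}\}.$$

*The pseudo-expectation.* The last $R-1$ entries of a random row of $U$ are uniform and pairwise independent. Consider any predicate that supports such a distribution, at any constant density $C$. By [10, Theorem 1.2 and Remark 1.3] (see also [19]), there is $\gamma_0>0$ such that, with probability at least $1/2$ for large $m$, some pseudo-expectation of degree at least $\gamma_0m$ gives each constraint violation probability zero.

Put $u(y)=e^{\lambda_y}-\beta(1,y)$, and let $\Pi$ be the orthogonal projection onto $H$. Then

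$$\mathrm{dist}(e^{\lambda_y},H)^2=\|u(y)\|^2-\|\Pi u(y)\|^2.$$

The block $u_v$ depends only on the bits of constraint $v$, and it vanishes when that constraint holds. So $\tilde{\mathbb E}\|u\|^2=0$. The subtracted term is a sum of squares of functions of degree less than $R$. Hence $\tilde{\mathbb E}\,\mathrm{dist}(e^{\lambda_y},H)^2\le0$.

*Spreading.* Condition on the positions. Then $|\beta_v|_2^2=(y_0^2+|y^v|_2^2)/R$ does not depend on the signs. After unused variables are deleted, $\|\beta(y_0,y)\|$ is therefore a fixed Euclidean norm. Its unit sphere has a $\frac12$-net of at most $5^{m+1}$ points.

Fix a point of the net. Each entry of $\beta_v$ is a constant of absolute value at most $|\beta_v|_2/\sqrt R$, plus a Rademacher sum of variance at most $|\beta_v|_2^2/R$. By the sub-Gaussian maximal inequality and the choice of $R$, the expectation of $|\beta_v|_\infty$ over the signs is at most $\delta|\beta_v|_2/4$.

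The variables $|\beta_v|_\infty\in[0,|\beta_v|_2]$ are independent, and $\sum_v|\beta_v|_2^2=Cm$. Hoeffding's inequality gives

$$\Pr\big(\mathbb E_v|\beta_v|_\infty>\delta/2\big)\le e^{-\delta^2Cm/8}\le e^{-2m}.$$

With probability $1-o(1)$, the seminorm $\mathbb E_v|\beta_v|_\infty$ is thus at most $\delta/2$ on the net, and hence at most $\delta$ on the whole sphere. For large $m$, this event and the existence of the pseudo-expectation hold together with positive probability. ∎
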